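# A Short Proof That Instance-Based Learning Is Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aha, Kibler, and Albert (1991) stated that the nearest neighbor algorithm IB1 polynomially learns concepts of bounded boundary length under distributions of bounded density. Their proof passes through a coverage lemma, an approximation theorem, and an estimate of the area near the concept's boundary. That estimate fails for concepts with many small components. In this article, we prove the theorem directly. A misclassified instance is either alone in its cell of a grid or close to an instance of the other class. Symmetry bounds the first event, and the area of a rectangle bounds the second. The proof cites no earlier lemma and allows any number of components. It extends to normalized attributes and to every dimension. A separate argument improves the sample size implicit in the original proof.

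**Keywords.** Instance-based learning, nearest neighbor rule, learning theory, boundary length, sample complexity

## 1. Introduction

The IB1 algorithm stores its training instances and gives each new instance the class of the nearest one. The main theorem of Aha, Kibler, and Albert (1991, Theorem 2) concerns concepts in the unit square whose boundaries have length less than $L$. It says that IB1 learns them from polynomially many instances whenever the sampling density is at most $B$.

The original proof has three stages. It shows that the sample is probably a net for most of the square. It deduces that most errors lie in a ribbon around the boundary. It then asserts that a ribbon of radius $\rho$ has area less than $2\rho L$.

This assertion is false for the class in question. Take a grid whose cells have diameter less than $\rho$, and let the concept consist of one tiny disc at the center of each cell. The total boundary length can be as small as we please, yet the ribbon is the whole square. Confining errors to the ribbon therefore says nothing about this concept.

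We avoid the ribbon by considering *pairs* of instances. Even if every point is close to the boundary, few close pairs have different classes. This observation removes the need for nets and approximations, and it shortens the proof to a few lines.

### 1.1. History and related work

Cover and Hart (1967) determined the limiting error of the nearest neighbor rule. Albert and Aha (1991) gave further polynomial bounds, covering $k$ neighbors and numeric prediction. The usual textbook analysis bounds the expected mass of empty grid cells and assumes Lipschitz class probabilities (Shalev-Shwartz & Ben-David, 2014, Chapter 19), an assumption that our concepts do not satisfy. Dasgupta and So (2023, 2024) obtained online mistake bounds in terms of the boundary's Minkowski content. That quantity describes arbitrarily thin ribbons, so it does not by itself give one sample size for the whole class.

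The closest work comes from geometric probability. Reitzner, Spodarev, and Zaporozhets (2012) found the asymptotic error of the Voronoi approximation to a set of finite perimeter under homogeneous Poisson sampling. They used the classical fact that translating a set by $h$ changes it on an area of at most $|h|$ times its perimeter (see Galerne, 2011). Hu, Green, and Tibshirani (2022, Lemma S.6) similarly bounded the variation of a function across close pairs of sample points. Our Lemma 1 is an elementary version of these estimates, and we do not claim it as new. Counting isolated instances is also an old device (Good, 1953; Kulkarni & Posner, 1995). Our contribution is to observe that these two devices alone prove the theorem, uniformly over the class and with no lower bound on the density.

Section 3 uses the cones of Stone (1977). It also computes moments of the error by counting test sets, as Campi and Garatti (2008) did for random convex programs.

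### 1.2. Outline of this article

Section 2 contains the complete proof. Section 3 is not needed for the theorem; it shows how to reduce the sample size. Section 4 discusses limitations and advantages.

## 2. Learning concepts with short boundaries

In this section we state the learning task, prove the theorem, and list its extensions.

### 2.1. Learning task

A *concept* is a set $C\subseteq[0,1]^2$ whose boundary in the plane is contained in a finite union $\Gamma$ of closed curves of total length less than $L$. Two points *disagree* if exactly one of them belongs to $C$. Training instances $X_1,\dots,X_N$ are drawn independently from a distribution $\mu$ on the square whose density is at most $B$.

IB1's hypothesis $H$ is the set of points of the square whose nearest training instance is in $C$. Ties affect only a null set. As in the original analysis, distance is Euclidean; Section 2.3 treats normalized attributes. The *error* of IB1 is $\mathrm{err}=\mu(H\triangle C)$.

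**Definition.** IB1 *polynomially learns* these concepts if there is a polynomial in $1/\epsilon$ and $1/\delta$ with the following property. For all $0<\epsilon,\delta<1$ and all such $C$ and $\mu$, whenever $N$ exceeds the polynomial, $\mathrm{err}<\epsilon$ with probability at least $1-\delta$.

The hypothesis is a finite union of polygons, so it too is bounded by finitely many closed curves of finite length (see the Note at the end of this article).

### 2.2. Analysis of the IB1 algorithm

#### 2.2.1. Crossing lemma

We first show that close pairs rarely disagree.

**Lemma 1.** *If $X$ and $Y$ are drawn independently from $\mu$, then for every $r>0$,*
$$\Pr\big(|X-Y|\le r\text{ and }X,Y\text{ disagree}\big)\le 2\pi B^2Lr^3 .$$

**Proof.** Fix a vector $h$ with $|h|\le r$. If $x$ and $x+h$ disagree, then the segment between them meets $\Gamma$. So $x$ lies in the region swept out when $\Gamma$ slides along $-h$. Cut $\Gamma$ into arcs of length at most $r$. An arc of length $\ell$ sweeps out part of a rectangle with sides $\ell$ and $\ell+|h|\le 2r$. Hence the set of such $x$ has area at most $2rL$.

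The vectors $h$ fill a disc of area $\pi r^2$, and the pair $(X,Y-X)$ has density at most $B^2$. Multiplying these three bounds gives the result. ∎

#### 2.2.2. Convergence theorem

**Theorem 1.** *IB1 polynomially learns the concepts of boundary length less than $L$ under densities bounded by $B$. It suffices that*
$$N>\left(\frac{4+18B^2L}{\epsilon\delta}\right)^5 .$$

**Proof.** Draw an independent test instance $X_0$ from $\mu$. Partition the square into $k^2$ equal square cells, each of diameter $r=\sqrt2/k$. If $X_0$ shares its cell with a training instance, then its nearest neighbor is within distance $r$. So $X_0$ can be misclassified only if

1. it is alone in its cell, or
2. it disagrees with some training instance within distance $r$.

At most $k^2$ of the points $X_0,\dots,X_N$ are alone in their cells. By symmetry, the first event has probability at most $k^2/(N+1)$. Applying Lemma 1 to each of the $N$ training instances bounds the second. With $k=\lceil N^{2/5}\rceil\le 2N^{2/5}$, we obtain
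$$\mathbb E[\mathrm{err}]\le\frac{k^2}{N+1}+\frac{18B^2LN}{k^3}\le\frac{4+18B^2L}{N^{1/5}}<\epsilon\delta .$$
Markov's inequality gives $\Pr(\mathrm{err}\ge\epsilon)<\delta$. ∎

This is the theorem of Aha, Kibler, and Albert, together with their further claim that the sample size is polynomial in $L$ and $B$.

### 2.3. Consequences of the proof

The same argument yields three further statements.

1. *Normalized attributes.* Suppose that IB1 rescales each attribute by its observed range. Draw the grid on the bounding rectangle $R$ of $X_0,\dots,X_N$. Almost surely at most four of these points lie on the edge of $R$, so $X_0$ does so with probability at most $4/(N+1)$. Otherwise, normalization maps $R$ onto the unit square. Each cell then has normalized diameter $r$, and Euclidean distances are no larger than normalized ones. The two events in the proof still cover every error, so Theorem 1 holds with 8 in place of 4.

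2. *Higher dimensions.* Let $C\subseteq[0,1]^d$ have a boundary of $(d-1)$-dimensional Hausdorff measure less than $L$. Cut the boundary into Borel pieces of diameter at most $r$. Each piece sweeps out part of a cylinder of height $2r$ over its orthogonal projection along $h$, and projection does not increase measure. The bound in Lemma 1 becomes $2\omega_dB^2Lr^{d+1}$, where $\omega_d$ is the volume of the unit ball. Taking $r=\sqrt d/k$ and $k=\lceil N^{2/(2d+1)}\rceil$ gives
$$\mathbb E[\mathrm{err}]\le\big(2^d+2\omega_d\,d^{(d+1)/2}B^2L\big)\,N^{-1/(2d+1)} .$$

3. *Cores and neighborhoods.* Given $\rho,\gamma,\delta>0$, take $k>\sqrt2/\rho$ and let $G$ be the union of the cells with no training instance. The symmetry argument shows that $\mathbb E[\mu(G)]\le k^2/(N+1)$. If $N\ge k^2/(\gamma\delta)$, then $\mu(G)<\gamma$ with probability at least $1-\delta$. Every point outside $G$ is at distance less than $\rho$ from its nearest neighbor. Such a point is therefore in $H$ if its $\rho$-ball lies in $C$, and it is within $\rho$ of $C$ if it is in $H$. This is the other theorem of Aha, Kibler, and Albert (1991, Theorem 1).

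## 3. Reducing sample requirements

The original theorem does not name its polynomial. However, the substitutions in its proof would give
$$N>\frac{2M}{\epsilon}\ln\frac M\delta,\qquad M=\left\lceil\frac{4\sqrt2\,LB}{\epsilon}\right\rceil^2, \tag{1}$$
if the ribbon estimate were valid. In this section we prove a bound of smaller order than (1), for Euclidean distance in the plane.

### 3.1. Marker lemma

We use one standard topological fact, a case of Janiszewski's theorem (see Newman, 1951). If a finite union of pairwise disjoint compact sets separates two points of the plane, then one of the sets separates them.

**Lemma 2.** *For every $t>0$ there are a set $S$ of area at most $\pi tL$ and a set $Z$ of at most $2L/t$ points with the following property. If $x,y\notin S$ disagree, then $|x-p|\le|x-y|$ for some $p\in Z$.*

**Proof.** Two closed curves that meet can be traversed as one, so we may assume that the curves are disjoint. On a curve of length $\ell$, place $\lfloor\ell/t\rfloor+1$ markers at equal arc-length spacing $\sigma<t$. Surround each with a closed disc of radius $\sigma$. These discs have total area at most $\pi\sigma\ell\le\pi t\ell$. Let $S$ be the union of the discs over all curves; it contains $\Gamma$. Let $Z$ consist of the markers on curves with $\ell\ge t$. Each such curve has at most $2\ell/t$ markers.

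If $x,y\notin S$ disagree, then $\Gamma$ separates them, and hence one curve does. A curve with $\ell<t$ cannot do so, because it lies in a single disc that misses both points. So the segment $xy$ meets a curve with $\ell\ge t$ at some point $z$.

Choose a marker $p$ on this curve with $|z-p|\le\sigma/2$. Since $|y-p|>\sigma$, we have $|z-y|>\sigma/2$. Therefore
$$|x-p|\le|x-z|+|z-p|\le|x-z|+|z-y|=|x-y|. \qquad ∎$$

### 3.2. A sharper convergence theorem

**Theorem 2.** *IB1 has error less than $\epsilon$ with probability at least $1-\delta$ whenever*
$$N\ge B\left(\frac{144L}{\epsilon}\right)^2+\frac{32}{\epsilon}\left\lceil\log_2\frac1\delta\right\rceil .$$

**Proof.** Put $m=\lceil\log_2(1/\delta)\rceil$ and $n=N+m$. Draw a pool $W$ of $n$ independent instances, which are almost surely distinct. Choose a uniformly random test set $T\subseteq W$ of size $m$, and train on the rest. Then $\mathbb E[\mathrm{err}^m]$ is the probability that every point of $T$ is misclassified. We fix $W$ and count the sets $T$ for which this happens.

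Apply Lemma 2 with $t=1/\sqrt{Bn}$. Let $s=|W\cap S|$, and call the points of $Z\cup(W\cap S)$ *pivots*. For each pivot $p$, divide the plane into $\{p\}$ and six half-open $60^\circ$ sectors with apex $p$. List the points of $W$ in each part by increasing distance from $p$. Adding empty lists if necessary, we have $K=7(|Z|+s)$ lists, none of which depends on $T$.

Suppose that $x\in T$ is misclassified by its nearest training instance $y$. Then some pivot $p$ satisfies $|x-p|\le|x-y|$. Indeed, if $x$ or $y$ is in $S$ we take that point, and otherwise we use Lemma 2. If $u$ precedes $x$ in a list of $p$, then $0<|u-p|\le|x-p|$ and the angle $upx$ is less than $60^\circ$. The law of cosines gives $|x-u|<|x-p|\le|x-y|$, so $u\in T$.

Consequently, a wholly misclassified $T$ is a union of initial segments of the lists. Process these segments in order, recording how many new points each contributes. The $K$ resulting numbers sum to $m$ and determine $T$. So there are at most $\binom{K+m}{m}$ such sets, and their conditional probability is at most
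$$\min\left\{1,\ \binom{K+m}{m}\Big/\binom nm\right\}\le\left(\frac{K+m}{n}\right)^m .$$

It remains to average over $W$. Write $s$ as a sum of $n$ independent indicators and expand $s^m$. Each successive index is either a repeat (at most $m$ choices) or new (at most $n$ choices, each contributing a factor $\mu(S)$). Thus $\mathbb E[s^m]\le(n\mu(S)+m)^m$. Minkowski's inequality now gives
$$\mathbb E[\mathrm{err}^m]^{1/m}\le\frac{7|Z|+7n\mu(S)+8m}{n}\le(14+7\pi)L\sqrt{\frac Bn}+\frac{8m}{n}\le\frac\epsilon4+\frac\epsilon4,$$
since $14+7\pi<36$. By Markov's inequality, $\Pr(\mathrm{err}\ge\epsilon)\le2^{-m}\le\delta$. ∎

A density on the unit square has $B\ge1$. For $\delta\le1/2$, the bound in Theorem 2 is therefore at most a constant multiple of (1). It replaces $B^2L^2/\epsilon^3$ by $BL^2/\epsilon^2$ and removes the logarithm from that term.

## 4. Discussion and summary

### 4.1. Limitations

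The polynomial in Theorem 1 has high degree, because its proof charges for every nearby disagreeing instance rather than only the nearest. Theorem 2 removes this loss with a longer argument, which we have given only in the plane and without normalization. Like the original theorem, both results assume noise-free instances.

### 4.2. Advantages

The proof of Theorem 1 uses one area estimate, one symmetry argument, a union bound, and Markov's inequality. It needs no nets, cores, or neighborhoods, no division of cells into likely and unlikely ones, and no exponential estimates. It treats large and small components alike. It does not even use the assumption that the boundary curves are closed.

### 4.3. Summary and future directions

IB1 learns concepts with short boundaries because few instances are isolated and few close pairs disagree. It would be useful to have an equally short analysis of the storage-reducing algorithm IB2. Our argument does not apply to it directly, since IB2 may have discarded the instance that shares a cell with the test instance.

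## Note

The original definition of learnability asks that the hypothesis belong to the concept class, which is introduced there as a class of concepts with *nice* boundaries (finite unions of closed curves of finite length). IB1's hypothesis always has a nice boundary. The original proof does not try to show that its length is less than $L$, and that stronger statement is false.

To see this, let $L=1/2$ and $C=[0.8,0.9]\times[0,0.1]$, and let $\mu$ be uniform on $[0.8,1]\times[0,0.1]$. With probability tending to one, the training instance nearest the origin is in $C$. The segment joining it to the origin then lies in $H$. Every vertical line with abscissa in $[0,0.8]$ therefore meets the boundary of $H$, which must have length at least $0.8$.

## References

Aha, D.W., Kibler, D., & Albert, M.K. (1991). Instance-based learning algorithms. *Machine Learning, 6*, 37–66.

Albert, M.K., & Aha, D.W. (1991). Analyses of instance-based learning algorithms. *Proceedings of the Ninth National Conference on Artificial Intelligence*.

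Campi, M.C., & Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization, 19*, 1211–1230.

Cover, T.M., & Hart, P.E. (1967). Nearest neighbor pattern classification. *IEEE Transactions on Information Theory, 13*, 21–27.

Dasgupta, S., & So, G. (2023). *Online nearest neighbor classification*. arXiv:2307.01170.

Dasgupta, S., & So, G. (2024). *Online consistency of the nearest neighbor rule*. arXiv:2410.23644.

Galerne, B. (2011). Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Analysis and Stereology, 30*, 39–51.

Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika, 40*, 237–264.

Hu, A.J., Green, A., & Tibshirani, R.J. (2022). *The Voronoigram: Minimax estimation of bounded variation functions from scattered data*. arXiv:2212.14514.

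Kulkarni, S.R., & Posner, S.E. (1995). Rates of convergence of nearest neighbor estimation under arbitrary sampling. *IEEE Transactions on Information Theory, 41*, 1028–1039.

Newman, M.H.A. (1951). *Elements of the topology of plane sets of points* (2nd ed.). Cambridge: Cambridge University Press.

Reitzner, M., Spodarev, E., & Zaporozhets, D. (2012). Set reconstruction by Voronoi cells. *Advances in Applied Probability, 44*, 938–953.

Shalev-Shwartz, S., & Ben-David, S. (2014). *Understanding machine learning: From theory to algorithms*. Cambridge: Cambridge University Press.

Stone, C.J. (1977). Consistent nonparametric regression. *Annals of Statistics, 5*, 595–620.
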